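# Joint Independent Subspace Analysis: A Short Proof of the Identifiability Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Lahat and Jutten on the identifiability of joint independent subspace analysis (JISA), and hence on the uniqueness of coupled block diagonalization (CBD). Each dataset is an invertible mixture of independent real Gaussian sources, whose covariances are nonsingular and irreducible. The components are then determined, up to their order in each dataset, if and only if no two sources have equivalent covariances on a group of datasets that both leave uncorrelated with the rest. The proof rests on one observation: after whitening, the projector onto any competing component commutes with the source covariance. It uses no Fisher information, treats zero and nonzero cross-covariances together, and needs only the spectral theorem for symmetric matrices. It also dispenses with the original assumptions that each source has the same dimension in all datasets and that its nonzero cross-covariances have full rank.**

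***Index Terms*—Blind source separation, independent vector analysis, coupled block diagonalization, identifiability, irreducibility.**

## I. Introduction

This paper concerns the conditions under which joint independent subspace analysis (JISA) has a unique solution. JISA combines the multidimensional sources of independent subspace analysis (ISA) with the linked datasets of independent vector analysis (IVA). When the sources are Gaussian with independent and identically distributed (i.i.d.) samples, no dataset can be separated on its own. All the usable information lies in the correlations between datasets.

Lahat and Jutten [1] determined when this information suffices. Their Theorem V.1 treats nonsingular cross-covariances, and their Theorem V.2 also admits zero ones. Their proof starts from a closed form of the Fisher information matrix (FIM), derived in [2]. They factor it by means of identities for partitioned Khatri-Rao products and reduce its singularity to coupled Sylvester equations. They solve these equations with a lemma from [3], and treat zero blocks by a further case analysis.

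We compare two decompositions of the data directly. A component of the second decomposition is obtained from the true sources by a projector. Independence forces this projector to commute with the whitened source covariance. A nonzero off-diagonal block of the projector then exhibits two equivalent sources. If there is no such block, the projector merely selects true components. The argument consists of two short lemmas, proved in Section III, and the proof of Theorem V.3. It compares arbitrary solutions, whereas the FIM criterion [4] concerns nearby ones.

When some cross-covariances vanish, two conventions matter. We understand identifiability up to the order of the components in each dataset. We understand the maximality of the number of sources as irreducibility, which is how [1] uses it. Section VII shows that [1, Theorem V.2] is false if either convention is dropped. For nonsingular cross-covariances neither convention makes a difference, and we prove this too.

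### A. Notations

All matrices are real. Superscripts $[k]$, $[k,l]$ refer to datasets, and subscripts $i,j,r$ to sources. Thus $\mathbf P_{ij}$ is the submatrix of $\mathbf P$ with rows in source $i$ and columns in source $j$. Likewise, $\mathbf P^{[k,l]}$ has rows in dataset $k$ and columns in dataset $l$.

A matrix, possibly rectangular, is *local* if its $[k,l]$ blocks vanish for $k\ne l$. We then write $\mathbf P^{[k]}$ for $\mathbf P^{[k,k]}$. Products, transposes and inverses of local matrices are local.

### B. Outline

Section II defines the model, and Section III proves the two lemmas. Section IV reviews earlier work. Section V states and proves the theorems. Sections VI and VII discuss the hypotheses, and Section VIII concludes. The Appendix recovers the FIM criterion.

## II. Problem Formulation

### A. The JISA Model

There are $K\ge2$ datasets and $R\ge2$ sources:

$$\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}=\sum_{i=1}^R\mathbf x_i^{[k]},\qquad \mathbf x_i^{[k]}=\mathbf A_i^{[k]}\mathbf s_i^{[k]},\tag{1}$$

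where $\mathbf s_i^{[k]}$ has length $m_i^{[k]}\ge1$. Stacking the datasets gives $\mathbf x=\mathbf A\mathbf s$ with $\mathbf A$ local, and likewise defines the *source* $\mathbf s_i$ and the *component* $\mathbf x_i$. Let $\mathbf S$ and $\mathbf X$ be the covariances of $\mathbf s$ and $\mathbf x$. The assumptions, numbered as in [1], are the following.

- (A1) Dependence among the entries of one source is allowed.
- (A2) The sources are independent and cannot be split further: each $\mathbf S_{ii}$ is irreducible (Definition III.1).
- (A3) The sources are zero-mean Gaussian, with i.i.d. samples.
- (A4) Each $\mathbf A^{[k]}$ is nonsingular.
- (A5) Each $\mathbf S_{ii}$ is nonsingular.
- (A6) Each $\mathbf S_{ii}^{[k,l]}$ is zero or has full rank.
- (A7) $m_i^{[k]}=m_i$ for all $k$.

An *alternative* is a representation $\mathbf x=\widehat{\mathbf A}\widehat{\mathbf s}$, with $\widehat{\mathbf A}$ local and nonsingular, in which $\widehat{\mathbf s}$ consists of $R$ independent sources of the same dimensions $m_i^{[k]}$.

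**Definition II.1.** The model is *identifiable* if, for every alternative and every $k$, the vectors $\widehat{\mathbf x}_1^{[k]},\dots,\widehat{\mathbf x}_R^{[k]}$ are a permutation of $\mathbf x_1^{[k]},\dots,\mathbf x_R^{[k]}$. It is *identifiable with a common order* if, in addition, this permutation does not depend on $k$.

We do not require an alternative to be irreducible or to satisfy (A6). The alternative that we construct to prove non-identifiability satisfies every assumption that the true model does. Theorems V.1–V.3 therefore hold whether or not these requirements are imposed.

### B. Coupled Block Diagonalization (CBD)

Taking covariances in (1) gives the CBD

$$\mathbf X^{[k,l]}=\sum_{i=1}^R\mathbf X_i^{[k,l]},\qquad \mathbf X_i^{[k,l]}=\mathbf A_i^{[k]}\mathbf S_{ii}^{[k,l]}\mathbf A_i^{[l]\top}.\tag{2}$$

Since $\mathbf X$ is nonsingular, any other factorization of this form with the same block sizes has $\widehat{\mathbf A}$ nonsingular, and defines the alternative $\widehat{\mathbf s}=\widehat{\mathbf A}^{-1}\mathbf x$. In every such representation, summands and components determine each other:

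$$\mathbf X_i^{[k,l]}=\mathrm E\{\mathbf x_i^{[k]}\mathbf x^{[l]\top}\},\qquad \mathbf x_i^{[k]}=\mathbf X_i^{[k,k]}(\mathbf X^{[k,k]})^{-1}\mathbf x^{[k]}.$$

Identifiability is thus the same as uniqueness of the $R$ summands in (2) for each $(k,l)$, which is the notion of [1, Definition II.2].

## III. Reducibility and Irreducibility

**Definition III.1** ([1]). The matrix $\mathbf S_{ii}$ is *reducible* if there are nonsingular matrices $\mathbf T^{[k]}$ such that

$$\mathbf T^{[k]}\mathbf S_{ii}^{[k,l]}\mathbf T^{[l]\top}=\begin{bmatrix}\mathbf B_1^{[k,l]}&\mathbf 0\\ \mathbf 0&\mathbf B_2^{[k,l]}\end{bmatrix}\quad\forall k,l.\tag{3}$$

Here $\mathbf B_1^{[k,l]}$ is $\alpha^{[k]}\times\alpha^{[l]}$, $\mathbf B_2^{[k,l]}$ is $\beta^{[k]}\times\beta^{[l]}$, and $\alpha^{[k]},\beta^{[k]}$ are both positive for at least one $k$. Otherwise $\mathbf S_{ii}$ is *irreducible*.

In [1], (A2) is worded as "$R$ maximal" and applied as irreducibility; see Section III and Proposition V.3 there. If all blocks $\mathbf S_{ii}^{[k,l]}$ are nonsingular, irreducibility follows from the bare maximality of $R$. Indeed, the matrix in (3) has rank at most $\min(\alpha^{[k]},\alpha^{[l]})+\min(\beta^{[k]},\beta^{[l]})$, so nonsingularity forces $\alpha^{[k]}=\alpha^{[l]}$. A reduction would then split $\mathbf s_i$ into two independent sources of constant positive dimensions, and increase $R$.

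**Definition III.2.** The matrix $\mathbf S_{ii}$ *splits along* $\mathcal D\subseteq\{1,\dots,K\}$ if $\mathbf S_{ii}^{[k,l]}=\mathbf 0$ for all $k\in\mathcal D$, $l\notin\mathcal D$. Two sources $i\ne j$ are *twins on* a nonempty set $\mathcal D$ if $\mathbf S_{ii}$ and $\mathbf S_{jj}$ both split along $\mathcal D$, and there are square nonsingular matrices $\boldsymbol\Psi^{[k]}$ with

$$\mathbf S_{jj}^{[k,l]}=\boldsymbol\Psi^{[k]}\mathbf S_{ii}^{[k,l]}\boldsymbol\Psi^{[l]\top}\quad\forall k,l\in\mathcal D.\tag{4}$$

A change of basis in $\mathbf s_i^{[k]}$, compensated in $\mathbf A_i^{[k]}$, affects neither the components, nor irreducibility, nor the existence of twins. In the proofs we therefore whiten each $\mathbf s_i^{[k]}$, so that

$$\mathbf S^{[k,k]}=\mathbf I\quad\forall k.\tag{5}$$

**Lemma III.3.** *Let $\mathbf S_{ii}$ be irreducible, and let $\mathbf C$ be a local symmetric matrix that commutes with it. Then $\mathbf C^{[k]}=c_k\mathbf I$ for some scalars $c_k$, and $\mathbf S_{ii}^{[k,l]}=\mathbf 0$ whenever $c_k\ne c_l$.*

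*Proof.* An orthogonal change of basis in each dataset makes $\mathbf C$ diagonal. In this basis, commutation says that the $(a,b)$ entry of $\mathbf S_{ii}$ vanishes whenever $C_{aa}\ne C_{bb}$. Suppose that some $\mathbf C^{[k]}$ has two distinct eigenvalues, one of which is $\lambda$. Listing first, in every dataset, the coordinates with $C_{aa}=\lambda$ gives a reduction (3), a contradiction. Hence $\mathbf C^{[k]}=c_k\mathbf I$, and commutation reads $(c_k-c_l)\mathbf S_{ii}^{[k,l]}=\mathbf 0$. □

**Lemma III.4.** *Let $\mathbf S_{ii}$ and $\mathbf S_{jj}$ be irreducible, with $i\neq j$. If $\mathbf L\mathbf S_{ii}=\mathbf S_{jj}\mathbf L$ for some local $\mathbf L\ne\mathbf 0$, then sources $i$ and $j$ are twins.*

*Proof.* Transposition gives $\mathbf S_{ii}\mathbf L^\top=\mathbf L^\top\mathbf S_{jj}$. Hence $\mathbf L^\top\mathbf L$ commutes with $\mathbf S_{ii}$, and $\mathbf L\mathbf L^\top$ commutes with $\mathbf S_{jj}$. By Lemma III.3,

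$$\mathbf L^{[k]\top}\mathbf L^{[k]}=c_k\mathbf I,\qquad \mathbf L^{[k]}\mathbf L^{[k]\top}=c_k\mathbf I.$$

The two scalars agree because each is the squared spectral norm of $\mathbf L^{[k]}$. Let $c=\max_kc_k>0$ and $\mathcal D=\{k:c_k=c\}$. By the same lemma, both covariances split along $\mathcal D$. For $k\in\mathcal D$, the matrix $\boldsymbol\Psi^{[k]}=\mathbf L^{[k]}/\sqrt c$ is square and orthogonal. The $[k,l]$ block of $\mathbf L\mathbf S_{ii}=\mathbf S_{jj}\mathbf L$ now gives (4). □

## IV. Previous Related Identifiability Results

For scalar sources, the identifiability conditions are those of Gaussian IVA [5], [6]. Anderson et al. [6] also distinguish separating the sources from ordering them consistently across datasets, as we do in Definition II.1. For multidimensional sources, the only earlier proof that we know of is that of [1], completed by [3].

Lemmas III.3 and III.4 are forms of Schur's lemma, and we do not claim them as new. Coupled versions, for more general families of matrices, are due to Lahat, Jutten and Shapiro [3]. Passing to $\mathbf L^\top\mathbf L$ is a standard device in the theory of unitary representations.

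The closest methods come from joint block diagonalization, where a single transformation acts on all the matrices. Gutch, Maehara and Theis [7] prove a uniqueness theorem for the decomposition into simple components. Maehara and Murota [8] compute such decompositions from commuting matrices. Cai and Liu [9] describe them through the equations $\mathbf M\mathbf Z=\mathbf Z^\top\mathbf M$, and characterize uniqueness by the nonsingularity of a Kronecker-structured matrix for each pair of blocks. The first equation in (6) below is the coupled analogue of theirs.

The whitening (5) and the rotation used to prove non-identifiability appear in [1, Appendix B and Example VII.1]. Our contribution is to apply the commutation idea to the projector of a competing JISA component, and to read the set $\mathcal D$ off as a level set. These two steps replace the FIM analysis and the case analysis of zero blocks.

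## V. Main Result: JISA Identifiability

The first two theorems are Theorems V.1 and V.2 of [1].

**Theorem V.1.** *Assume (A1)–(A7), and let every $\mathbf S_{ii}^{[k,l]}$ be nonsingular. The model is not identifiable if and only if, for some $i\ne j$ with $m_i=m_j$, (4) holds on $\mathcal D=\{1,\dots,K\}$ with nonsingular $\boldsymbol\Psi^{[k]}$. The same criterion applies to identifiability with a common order.*

**Theorem V.2.** *Assume (A1)–(A7). The model is not identifiable if and only if one of the following holds for some $i\ne j$.*

*Scenario 1. We have $m_i=m_j$, and (4) holds with nonsingular $\boldsymbol\Psi^{[k]}$ on a set $\mathcal D$ with $|\mathcal D|\ge2$ that is minimal among the nonempty sets along which both $\mathbf S_{ii}$ and $\mathbf S_{jj}$ split.*

*Scenario 2. For at least one $k$, both $\mathbf S_{ii}$ and $\mathbf S_{jj}$ split along $\{k\}$.*

Both follow from one statement, which needs neither (A6) nor (A7).

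**Theorem V.3.** *Assume (A1)–(A5). The model is identifiable if and only if no two sources are twins.*

*Proof.* Suppose that there are no twins, and consider an alternative. Fix $r$, and let $\mathbf E_r$ be the coordinate projector onto source $r$. Then

$$\widehat{\mathbf x}_r=\mathbf A\mathbf P\mathbf s,\qquad \mathbf P=\mathbf A^{-1}\widehat{\mathbf A}\,\mathbf E_r\,\widehat{\mathbf A}^{-1}\mathbf A.$$

The matrix $\mathbf P$ is local and idempotent, and every $\mathbf P^{[k]}$ is nonzero. Since $\widehat{\mathbf x}_r$ is independent of $\mathbf x-\widehat{\mathbf x}_r$, we have $\mathbf P\mathbf S(\mathbf I-\mathbf P)^\top=\mathbf 0$. Thus $\mathbf P\mathbf S=\mathbf P\mathbf S\mathbf P^\top$ is symmetric, which gives

$$\mathbf P\mathbf S=\mathbf S\mathbf P^\top,\qquad \mathbf P=\mathbf P^\top,\qquad \mathbf P_{ji}\mathbf S_{ii}=\mathbf S_{jj}\mathbf P_{ji}.\tag{6}$$

The second equation comes from the $[k,k]$ blocks of the first, by (5). The third is the $(j,i)$ block of $\mathbf P\mathbf S=\mathbf S\mathbf P$.

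By Lemma III.4, $\mathbf P_{ji}=\mathbf 0$ for $j\ne i$. Each $\mathbf P_{ii}$ is therefore idempotent, and Lemma III.3 shows that $\mathbf P_{ii}^{[k]}$ is $\mathbf 0$ or $\mathbf I$. So, for each $k$, the vector $\widehat{\mathbf x}_r^{[k]}$ is the sum of the $\mathbf x_i^{[k]}$ over a nonempty set of indices $i$. The projectors for $r=1,\dots,R$ add up to $\mathbf I$, so these $R$ sets partition $\{1,\dots,R\}$. They are singletons, and the model is identifiable.

Conversely, let $i$ and $j$ be twins on $\mathcal D$. Absorb $\boldsymbol\Psi^{[k]}$ into $\mathbf s_i^{[k]}$ for $k\in\mathcal D$. The vectors $\mathbf u=(\mathbf s_i^{[k]})_{k\in\mathcal D}$ and $\mathbf v=(\mathbf s_j^{[k]})_{k\in\mathcal D}$ then have the same Gaussian law. They are independent of each other and of the rest of $\mathbf s$. Replacing them by $(\mathbf u+\mathbf v)/\sqrt2$ and $(\mathbf u-\mathbf v)/\sqrt2$ is a local orthogonal map $\mathbf Q$ that preserves the law of $\mathbf s$. Hence $\mathbf x=(\mathbf A\mathbf Q^\top)(\mathbf Q\mathbf s)$ is an alternative that satisfies the same assumptions. For $k\in\mathcal D$, its component

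$$\widehat{\mathbf x}_i^{[k]}=\tfrac12\big(\mathbf A_i^{[k]}+\mathbf A_j^{[k]}\big)\big(\mathbf s_i^{[k]}+\mathbf s_j^{[k]}\big)$$

is correlated with both $\mathbf s_i$ and $\mathbf s_j$, so it is not a true component. □

*Proof of Theorem V.1.* Without zero blocks, the only nonempty set along which a covariance splits is $\{1,\dots,K\}$. The first claim is therefore Theorem V.3. For the second, let an alternative satisfy $\widehat{\mathbf x}^{[k]}_{\pi_k(i)}=\mathbf x_i^{[k]}$ for permutations $\pi_k$. Correlated vectors must belong to the same alternative component, so

$$\pi_k(i)=\pi_l(i)\quad\text{whenever}\quad\mathbf S_{ii}^{[k,l]}\ne\mathbf 0.\tag{7}$$

Here this forces $\pi_1=\dots=\pi_K$. □

*Proof of Theorem V.2.* Twins on $\mathcal D$ remain twins on any nonempty subset along which both covariances split. A minimal such subset gives Scenario 1 if it has at least two elements, and Scenario 2 otherwise.

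Conversely, Scenario 1 describes twins. In Scenario 2, by (5), every local symmetric matrix supported on dataset $k$ commutes with $\mathbf S_{ii}$. Lemma III.3 then forces $m_i=1$, and likewise $m_j=1$. The two sources are twins on $\{k\}$, with $\boldsymbol\Psi^{[k]}=1$. Theorem V.3 completes the proof. □

## VI. Discussion of the Identifiability Results

### A. A Common Order

Condition (7) is also sufficient for a relabeling to be an alternative, provided that $m^{[k]}_{\pi_k(i)}=m_i^{[k]}$ for all $i,k$. Indeed, it makes the regrouped Gaussian sources uncorrelated. Under (A1)–(A5), the model is thus identifiable with a common order exactly when there are no twins and every dimension-preserving family satisfying (7) has $\pi_1=\dots=\pi_K$.

The last requirement holds automatically if no source splits along a nonempty proper subset of the datasets. This covers the stricter reading of [1, Definition III.1], in which such a splitting itself counts as a reduction.

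### B. Unequal Dimensions

Theorem V.3 lets the dimension of a source vary across datasets, a case that [1] leaves aside. Irreducibility then restricts the dimensions. If $m_i^{[k]}>\sum_{l\ne k}m_i^{[l]}$, some direction in $\mathbf s_i^{[k]}$ is uncorrelated with all other datasets, so the source is reducible. This applies to the non-identifiable dimensions $(1,1,5)$ noted in [1, Appendix B]. Further dimension obstructions are studied in [10].

## VII. Illustration

The following examples show why Theorem V.2 needs the two conventions stated in Section I. In both, (5) holds, and the blocks above the diagonal that are not listed are zero.

**Example VII.1.** Let $K=4$, $R=2$ and $m_1=m_2=1$, with

$$\mathbf S_{11}^{[1,2]}=\mathbf S_{11}^{[3,4]}=\tfrac13,\qquad \mathbf S_{22}^{[1,2]}=\mathbf S_{22}^{[3,4]}=\tfrac12.$$

Assumptions (A1)–(A7) hold. There are no twins, because (4) would preserve the absolute values of the correlations. The model is therefore identifiable. However, exchanging the two labels in datasets 3 and 4 gives an alternative that satisfies all the assumptions and has different stacked components. Thus [1, Theorem V.2] would be false if the stacked components in [1, Definition II.1] had to be recovered with a common order.

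**Example VII.2.** Let $K=5$, $R=2$, $m_1=2$ and $m_2=1$, with

$$\mathbf S_{11}^{[1,2]}=\mathbf S_{11}^{[4,5]}=\tfrac1{10}\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad \mathbf S_{11}^{[1,3]}=\tfrac1{10}\begin{bmatrix}2&1\\1&2\end{bmatrix},$$

$$\mathbf S_{22}^{[1,2]}=\mathbf S_{22}^{[1,3]}=\mathbf S_{22}^{[4,5]}=\tfrac1{10}.$$

Both covariances are positive definite, by diagonal dominance.

Restricted to datasets 1–3, source 1 is irreducible. To see this, note that a reduction would give, as in (6), a local symmetric projector that commutes with its covariance and has a block of rank one. The blocks $[1,2]$ and $[1,3]$ are nonsingular, so the block of the projector in dataset 1 would also have rank one. It would commute with $\mathbf S_{11}^{[1,2]}\mathbf S_{11}^{[2,1]}$ and with $\mathbf S_{11}^{[1,3]}\mathbf S_{11}^{[3,1]}$. This is impossible, since these two matrices have no common eigenvector.

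The partition argument in the proof of Theorem V.3, applied to datasets 1–3, now shows that no decomposition has more than two sources present in every dataset. In this weak sense $R$ is maximal. Neither scenario of Theorem V.2 holds, since $m_1\ne m_2$ and no dataset is isolated. Yet on datasets 4 and 5, the first coordinate of source 1 can be rotated with source 2 without changing the law of $\mathbf s$. The model is not identifiable, so weak maximality cannot replace irreducibility.

## VIII. Conclusion

For invertible mixtures of real Gaussian sources with nonsingular irreducible covariances, twins are the only obstruction to recovering the components in each dataset. The proof requires only the commutation relation (6) and the diagonalization of symmetric matrices. It yields both identifiability theorems of [1], and the corresponding uniqueness of CBD.

## Appendix: Singularity of the FIM

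The main proof does not use this appendix. It shows that, under (A1)–(A5), the FIM is singular exactly when there are twins.

Assume (5). Perturb $\mathbf A$ to $\mathbf A(\mathbf I+t\mathbf F)$ and $\mathbf S$ to $\mathbf S+t\boldsymbol\Delta$. Here $\mathbf F$ is local with $\mathbf F_{ii}=\mathbf 0$, which removes the choice of basis within each source, and $\boldsymbol\Delta$ is symmetric with $\boldsymbol\Delta_{ij}=\mathbf 0$ for $i\ne j$. The Fisher information in this direction is $\frac12\|\mathbf X^{-1/2}\dot{\mathbf X}\mathbf X^{-1/2}\|_F^2$, where

$$\dot{\mathbf X}=\mathbf A(\mathbf F\mathbf S+\mathbf S\mathbf F^\top+\boldsymbol\Delta)\mathbf A^\top.$$

Suppose that it vanishes. The $(i,i)$ blocks of the matrix in parentheses give $\boldsymbol\Delta=\mathbf 0$, and its $[k,k]$ blocks then give $\mathbf F^\top=-\mathbf F$. Hence $\mathbf F_{ji}\mathbf S_{ii}=\mathbf S_{jj}\mathbf F_{ji}$, and $\mathbf F\ne\mathbf 0$ produces twins by Lemma III.4.

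Conversely, for twins on $\mathcal D$, (4) and (5) make each $\boldsymbol\Psi^{[k]}$ orthogonal. Set $\mathbf F_{ji}^{[k]}=\boldsymbol\Psi^{[k]}$ for $k\in\mathcal D$ and $\mathbf F_{ij}=-\mathbf F_{ji}^\top$, with all other blocks of $\mathbf F$ zero and $\boldsymbol\Delta=\mathbf 0$. Then $\dot{\mathbf X}=\mathbf 0$.
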